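# Exact Sample Size Thresholds for Maximum Likelihood Estimation with Skewed Matrix Variate Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many $n\times p$ observations are needed for the maximum likelihood estimate (MLE) of the matrix-variate skew-t (MVST) model to exist. For $n\ge p\ge2$ and $\nu$ degrees of freedom, the likelihood of $N$ observations almost surely has compact upper level sets if and only if $N>1+np/\nu$ and $N\ge N_0(n,p)$. The integer $N_0$ is given by a two-term recurrence and is close to $2+n/(p-1)$, whereas the matrix normal threshold is close to $1+n/p$. With two outcomes per visit, skewness therefore doubles the required number of subjects. The Gaussian zero–one law for existence also fails. At $N=N_0-1$, existence and nonexistence can both have positive probability, and along an infinite family of dimensions this happens exactly when $p$ is at most the Radon–Hurwitz number of $N-1$. We also obtain the exact threshold for generalized hyperbolic regression, and we verify the compactness assumption used in the convergence theory of EM-type algorithms for these models.

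**Keywords:** EM-type Algorithm, Kronecker Covariance, Maximum Likelihood Threshold, Quiver Representation, Skewness

## 1 Introduction

Repeated measurements of several outcomes form one matrix per subject, and their distribution is often asymmetric and heavy-tailed. The MVST distribution (Gallaugher and McNicholas, 2017) and its generalized hyperbolic relatives (Gallaugher and McNicholas, 2019) describe such data with a Kronecker covariance and one latent scale per subject. Liu, Srivastava and Bandyopadhyay (2025) build a longitudinal regression model on the MVST distribution and fit it with an asynchronous distributed ECME algorithm.

However, their convergence analysis assumes a compact parameter space, and the classical theory of Wu (1983) assumes compact level sets of the likelihood. The natural parameter space is not compact, and the likelihood can be unbounded on it. To our knowledge, no sample size was known to guarantee that the MVST likelihood has a maximizer for these algorithms to find.

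We resolve this question in all dimensions $n,p\ge2$. Our results are the following.

1. We find the exact threshold for the MVST model (Theorem 1). The part due to skewness is the same for every continuous positive mixing density, so it persists under arbitrarily light tails.
2. We show that, one observation below that threshold, existence can be equivalent to the nonsingularity of a real bilinear map (Theorem 2 and Corollary 3).
3. We treat regression models, including the irregular longitudinal model of Liu et al. (Theorem 4 and Proposition 5).

The closest earlier results concern symmetric models. Following Soloveychik and Trushin (2016), Drton, Kuriki and Hoff (2021) and Améndola et al. (2021), Derksen and Makam (2021) found the exact matrix normal thresholds. They showed that, for each sample size, either an MLE exists almost surely or the likelihood is always unbounded. Soloveychik and Trushin also study the Kronecker version of Tyler's estimator. Kent and Tyler (1991) treat the vector $t$ distribution. The spike at a single observation, which explains the condition $N>1+np/\nu$, is familiar from their work and from Fernández and Steel (1999).

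The Kronecker results rest on geodesic convexity and on the model being a group orbit. A skewed model is not such an orbit, and its latent scales select a data-dependent hyperplane in the span of the centered observations. All these hyperplanes must be controlled at once, while the latent scales diverge at different rates. We borrow semistability from King (1994), dimension counts from Schofield (1992) and Reineke and Schröer (2017), optimal degenerations from Kempf (1978), and graded representations from Weist (2013). Our recurrence is the castling transform, which Derksen, Makam and Walter (2022) applied to Gaussian models. Nonsingular bilinear maps play an analogous role for typical ranks of real tensors (Sumi, Miyazaki and Sakata, 2017).

Section 2 defines the models, Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. The proofs are in the Appendix.

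## 2 Statistical Model

### 2.1 The MVST Distribution

Let $Y_1,\dots,Y_N$ be independent copies of the $n\times p$ matrix
$$Y=M+WA+\sqrt W\,V,\qquad \operatorname{vec}(V)\sim\mathcal N(0,\Psi\otimes\Sigma), \tag{1}$$
where $W>0$ is independent of $V$ and has density $\pi$. After transposing if necessary, we assume $n\ge p\ge2$. Put $D=np$ and $\|Z\|^2=\operatorname{tr}(\Sigma^{-1}Z\Psi^{-1}Z^\top)$. Up to a constant factor, the density of $Y$ is
$$f(Y)=|\Sigma|^{-p/2}|\Psi|^{-n/2}\int_0^\infty w^{-D/2}\exp\Big\{-\frac{\|Y-M-wA\|^2}{2w}\Big\}\pi(w)\,dw. \tag{2}$$
The parameter is $\vartheta=(M,A,\Sigma,\Psi)$, normalized by $|\Sigma|=1$. We call the log likelihood $\ell(\vartheta)=\sum_i\log f(Y_i)$ *coercive* if every set $\{\ell\ge c\}$ is compact. Since $\ell$ is continuous, coercivity implies that an MLE exists.

The MVST distribution has $W\sim\text{Inverse-Gamma}(\nu/2,\nu/2)$. Our existence results use only the bound
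$$\pi(w)\le Cw^{-\nu/2-1}e^{-\chi/(2w)}\quad\text{for some }C,\chi>0. \tag{3}$$
The generalized hyperbolic and normal inverse Gaussian distributions have $\pi(w)\propto w^{\lambda-1}e^{-(\chi/w+\psi w)/2}$ with $\chi,\psi>0$. They satisfy (3) for every $\nu$.

### 2.2 Regression Model

For subject-level covariates $z_{it}$, replace $M$ in (1) by
$$\textstyle\sum_{t=1}^q z_{it}M_t, \tag{4}$$
where the $M_t$ are unknown $n\times p$ matrices. We assume that the design $(z_{it})$ has rank $q$ and includes an intercept.

The model of Liu et al. allows subject $i$ to have $n_i$ rows:
$$Y_i=\mathcal X_i\Gamma+W_i\mathbf 1_{n_i}a^\top+\sqrt{W_i}\,V_i,\qquad \operatorname{vec}(V_i)\sim\mathcal N(0,\Psi\otimes\Sigma_i(\rho)). \tag{5}$$
Here $\mathcal X_i$ is an $n_i\times q$ design and $\Sigma_i(\rho)$ is a damped exponential correlation matrix. Their algorithms search for $\rho$ on a finite grid.

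## 3 Maximum Likelihood Estimation

### 3.1 The Exact Threshold

For an integer $r\ge1$, define
$$s_0=n,\qquad s_1=p,\qquad s_{i+1}=rs_i-s_{i-1}. \tag{6}$$
Call $r$ *admissible* if $s_i\ge r$ for all $i\ge2$. Let $r_0$ be the least admissible integer and put
$$N_0(n,p)=r_0+2.$$

This number is easy to compute. Let $r_1=\lceil n/(p-1)\rceil\ge2$. The inequality $s_2\ge r$ means $r\ge r_1$. For $r\ge2$, the sequence is nondecreasing from any index at which $0<s_i\le s_{i+1}$. Hence every $r\ge r_1$ with $s_2\ge p$ is admissible, which includes $r=r_1+1$ and $r=n$. Thus
$$r_1\le r_0\le\min(r_1+1,\,n). \tag{7}$$
If $r_1(r_1-1)\ge p$, then $s_3\ge s_2$ at $r=r_1$, so $r_0=r_1$. In particular, $N_0(n,2)=n+2$. For square matrices, $N_0(n,n)=4$.

Below, "almost every" refers to Lebesgue measure, so the model need not be correctly specified.

**Theorem 1.** *Consider the MVST model with fixed $\nu>0$.*

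*(a) If $N\ge N_0$ and $(N-1)\nu>np$, then $\ell$ is coercive, and an MLE exists, for almost every data set.*

*(b) If $N=N_0-1$, then $\ell$ is unbounded above on a nonempty open set of data. If $N\le N_0-2$, it is unbounded above for every data set.*

*(c) If $(N-1)\nu<np$, then $\ell$ is unbounded above for every data set. If $(N-1)\nu=np$, it is never coercive.*

*Part (a) holds for every mixing density satisfying (3). Part (b) holds for every continuous positive mixing density.*

The simplest mechanism behind (b) is geometric. Suppose that, for some $u\ne0$, the $N$ points $Y_i^\top u\in\mathbb R^p$ are collinear. Their positions on the line can serve as the latent scales, and the standard deviation in direction $u$ can then shrink to $1/t$. Each density gains a factor $t^p$ and loses only a factor $t$ in the integral over $w$. The later terms of (6) record degenerations that involve several rows and columns together.

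### 3.2 The Critical Sample Size

A bilinear map is *nonsingular* if it vanishes only when one of its arguments is zero.

**Theorem 2.** *In the MVST model, suppose that $(N-1)\nu>np$, that $r=N-2\ge4$, and that $1+p/r\le rp-n<r$. For almost every data set, $\ell$ is unbounded above if the points $Y_i^\top u$ are collinear for some $u\neq0$, and it is coercive otherwise. The second case has positive measure if and only if there is a nonsingular bilinear map*
$$\mathbb R^{N-1}\times\mathbb R^p\to\mathbb R^{(N-1)p-n}.$$

Write $m=2^{4a+b}m'$ with $m'$ odd and $0\le b\le3$. The Radon–Hurwitz number of $m$ is $\varrho(m)=8a+2^b$.

**Corollary 3.** *Let $n=(N-1)(p-1)$, $N\ge\max(6,p+3)$ and $(N-1)\nu>np$. Suppose that the data have a positive density. If $p\le\varrho(N-1)$, the probability that an MLE exists lies strictly between 0 and 1. Otherwise it is 0.*

### 3.3 Thresholds for Regression

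**Theorem 4.** *Consider model (4) with a continuous positive mixing density satisfying (3).*

*(a) If $(N-q-r_0)\nu>(q+r_0)np$, then $\ell$ is coercive for almost every data set.*

*(b) If $N\le q+r_0$, then $\ell$ is unbounded above on a nonempty open set of data.*

*In particular, for a fixed generalized hyperbolic mixing density, an MLE exists for almost every data set if and only if $N\ge N_0+q-1$.*

**Proposition 5.** *In model (5), suppose that (3) holds, that $2\le n_i\le\bar n$, and that the stacked design has rank $q$. Let $\rho$ range over a finite set on which every $\Sigma_i(\rho)$ is positive definite. If $(N-q-p+1)\nu>(q+p-1)\bar np$, then $\ell$ is coercive for almost every data set.*

### 3.4 Consequences for EM-type Algorithms

Suppose that $\ell$ is coercive. An algorithm that does not decrease $\ell$ then stays in a compact set from every starting point. The same is true of an algorithm that does not decrease the objective $\mathcal F$ of Neal and Hinton (1998), such as the distributed EM of Srivastava, DePalma and Liu (2019), because $\ell(\vartheta^{(t)})\ge\mathcal F_t\ge\mathcal F_0$. Compactness therefore need not be assumed above our thresholds.

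The degrees of freedom may also be estimated over an interval $[\nu_0,\nu_1]$, since (3) holds uniformly on it with $\nu=\chi=\nu_0$. By Theorem 1(c), the restriction $\nu_0>np/(N-1)$ cannot be dropped.

Coercivity passes to closed submodels, including the submodel $A=\mathbf 1_na^\top$ of (1). When $r_0=r_1$, and in particular when $p=2$, this restriction on the skewness does not lower $N_0$; see Appendix D.

## 4 Application: Longitudinal and Image Dimensions

Table 1 compares the smallest sample sizes for almost sure existence. The Gaussian column follows from Theorem 1.3 of Derksen and Makam (2021), with one observation added for the mean.

| $n\times p$ | Matrix normal | Generalized hyperbolic ($N_0$) | MVST, $\nu=5$ |
|---|---|---|---|
| $10\times2$ | 6 | 12 | 12 |
| $50\times2$ | 26 | 52 | 52 |
| $34\times13$ | 4 | 6 | 90 |
| $28\times28$ | 2 | 4 | 158 |

*Table 1: Sample size thresholds with unknown location and unstructured row and column covariances.*

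The third row shows why the whole recurrence is needed. For $r=3$ the sequence begins $34,13,5,2$, so admissibility first fails at $s_3$.

Corollary 3 gives examples of a different kind. For $\nu>12$, nine $24\times4$ matrices have an MLE with positive probability, whereas ten $27\times4$ matrices almost surely have none.

The periodontal study of Liu et al. has $N=24{,}416$, $p=2$ and $q=10$. For $\nu\ge1$, the inequality in Proposition 5 holds whenever no subject has more than 1,109 visits. The proposition concerns continuously distributed responses and does not cover exact ties caused by rounding.

## 5 Conclusion

Skewness changes the existence theory of Kronecker covariance models. It replaces the Gaussian ratio $n/p$ by roughly $n/(p-1)$, and it creates a critical sample size at which existence depends on real topology.

Several questions remain. We make no claim about uniqueness of the MLE, or about boundedness when $(N-1)\nu=np$. For skew-t regression, the conditions in Theorem 4(a) and Proposition 5 are only sufficient. By Theorem 2, a complete classification at $N=N_0-1$ would require deciding which nonsingular bilinear maps exist, a long-standing open problem in topology.

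## Appendix A: Zero Blocks of Generic Matrices

Appendices A and B work over $\mathbb C$. A property holds *generically* if it holds outside a proper algebraic subset. The real points of such a subset have measure zero.

A tuple $(Z_j)$ of $n\times p$ matrices has a $k\times l$ *zero block* if there are subspaces $U,V$ of dimensions $k,l\ge1$ with $u^\top Z_jv=0$ for all $u\in U$, $v\in V$ and all $j$. The *excess* of the block is
$$e=e(k,l)=kp+ln-np.$$
The tuple is *semistable* if all its zero blocks have $e\le0$, and *stable* if all have $e<0$. For matrices $X_1,\dots,X_r,B$ and $c\in\mathbb C^r$, let $Z(c)$ be the tuple
$$Z_j=X_j-c_jB,\qquad j=1,\dots,r.$$

Extend solutions of the recurrence in (6) to all $i\in\mathbb Z$. For solutions $g$ and $h$, the quantities $g_{i+1}h_i-g_ih_{i+1}$ and
$$\Delta(g)=g_{i-1}g_{i+1}-g_i^2=rg_0g_1-g_0^2-g_1^2$$
do not depend on $i$.

**Lemma 6.** *Let $g$ be an integer solution with $g_0,g_1>0$. If $\Delta(g)\ge0$, then all its terms are positive and $\Delta(g)\ge(r-2)(\min_i g_i)^2$. If $\Delta(g)<0$, then some term is nonpositive, and its index can be taken to be at least 2 when $g_0\ge g_1$.*

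*Proof.* If $\Delta\ge0$, positivity propagates through $g_{i-1}g_{i+1}=g_i^2+\Delta$. The two neighbors of a least term $a$ are at least $a$ and sum to $ra$, so their product is at least $(r-1)a^2$.

If $\Delta<0$, the ratios $g_{i+1}/g_i$ strictly decrease while the terms are positive. When $g_0\ge g_1$, the integers $g_1,g_2,\dots$ therefore strictly decrease until one is nonpositive. Otherwise reverse the sequence. ∎

Define $\kappa=rkl-k(n-k)-l(p-l)$. Direct substitution gives
$$np\,\kappa=kl\,\Delta(s)+e\,(kn+lp).$$
The pairs $(U,V)$ form a variety of dimension $k(n-k)+l(p-l)$. If $\Delta(s)\ge0$ and $e\ge0$, then $\kappa\ge0$, so this dimension is less than $(r+1)kl$. Hence
$$\Delta(s)\ge0\ \Longrightarrow\ \text{a generic tuple }(X_1,\dots,X_r,B)\text{ is stable.} \tag{8}$$

**Lemma 7.** *Suppose that $r\ge2$, that $s_i\ge r$ for all $i\ge3$, and that either $s_2\ge r$ or $r\ge4$. Then $\Delta(s)\ge0$. For generic $(X_1,\dots,X_r,B)$ and every $c$, the tuple $Z(c)$ has no zero block of positive excess, except possibly blocks with $l=p$ when $s_2<r$.*

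*Proof.* Since $s_3=rs_2-p>0$, we have $s_2>0$. Lemma 6 gives $\Delta(s)\ge0$ and $s_i>0$ for all $i$.

A zero block of $Z(c)$ forces the restrictions of $X_1,\dots,X_r,B$ to $U\times V$ to span at most one dimension. For fixed $(U,V)$, this condition has codimension $r(kl-1)$. The block is therefore generically impossible if $\kappa>r$.

Fix $(k,l)$ with $e\ge1$. Let $g,h$ be the solutions with $(g_0,g_1)=(n-k,l)$ and $(h_0,h_1)=(k,p-l)$. Then $s=g+h$ and, for every $i$,
$$e=g_{i+1}h_i-g_ih_{i+1},\qquad \kappa=g_{i+2}h_i-g_{i+1}h_{i+1}.$$
The first identity shows that $g_i/s_i$ increases. Thus $g_i>0$ for $i\ge1$ and $h_i>0$ for $i\le0$. There are three cases.

*Case 1: $h_i>0\ge h_{i+1}$ for some $i\ge0$.* Then $h_{i+2}\le-1$, so $\kappa\ge g_{i+2}>s_{i+2}$. This gives $\kappa>r$ unless $i=0$ and $s_2<r$, in which case $l=p$.

*Case 2: $g_i\le0<g_{i+1}$ for some $i\le0$.* Then $g_{i-1}\le-1$, and
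$$\kappa=g_{i+1}h_{i-1}-g_ih_i\ge h_{i-1}>s_{i-1}\ge s_{-1}=rn-p\ge r.$$

*Case 3: $g$ and $h$ are everywhere positive.* If $r=2$, both are constant and $e=0$. So $r\ge3$, and $\Delta(g),\Delta(h)\ge r-2$ by Lemma 6. Expansion verifies
$$\kappa h_{i+1}=eh_i+g_{i+1}\Delta(h),\qquad \kappa^2-r\kappa e+e^2=\Delta(g)\Delta(h),$$
$$\Delta(s)=\Delta(g)+\Delta(h)+2\kappa-re.$$
Choose $i$ so that $h_{i+2}$ is a least term. Then $h_i\ge(r-1)h_{i+1}$, and hence $\kappa>(r-1)e$.

Suppose that $\kappa\le r$. It follows that $e=1$, $\kappa=r$ and $\Delta(g)\Delta(h)=1$. Thus $r=3$ and $\Delta(s)=5$. A least term $a$ of $s$ has $a^2\le5$, and its neighbors have sum $3a$ and product $a^2+5$. This forces $a=2$, with both neighbors equal to 3. Our hypotheses give $s_i\ge3$ for $i\ge2$, and $s_i\ge s_1$ for $i\le0$. Therefore $(n,p)=(3,2)$ and $(k,l)=(2,1)$.

This last block would give $v\ne0$ such that the $3\times4$ matrix $(X_1v,X_2v,X_3v,Bv)$ has rank at most 2. That condition has codimension 2, while $v$ ranges over a projective line. It is generically impossible. ∎

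## Appendix B: An Inequality for Unequal Latent Scales

A *frame* consists of bases $(u_a)$ of $\mathbb C^n$ and $(v_b)$ of $\mathbb C^p$, with real weights $\alpha_a$ and $\beta_b$. Define
$$\operatorname{ord}Z=\max\{\alpha_a+\beta_b:u_a^\top Zv_b\ne0\},\qquad \tau=\frac1D\sum_{a,b}(\alpha_a+\beta_b).$$
The next lemma is a form of the Hilbert–Mumford criterion (King, 1994).

**Lemma 8.** *If a tuple is semistable and all its matrices have order at most $y$, then $\tau\le y$. If it is also stable and $\tau=y$, then $\alpha$ and $\beta$ are constant.*

*Proof.* Let $k_t=\#\{a:\alpha_a>t\}$ and $l_t=\#\{b:\beta_b>y-t\}$. When both are positive, they are the dimensions of a zero block. Hence $e(k_t,l_t)\le0$ for all $t$. Also $\int e(k_t,l_t)\,dt=D(\tau-y)$. In the stable case, equality forces $(k_t,l_t)\in\{(n,0),(0,p)\}$ for almost every $t$. ∎

Lemma 8 compares $\tau$ with the largest order. For heavy tails we must compare it with the average order, even though $c$ depends on the data.

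**Lemma 9.** *Let $r\ge3$ and $\Delta(s)\ge0$. For generic $(X_1,\dots,X_r,B)$, the following holds for every $c$ and every frame. Let $\omega\ge0$, and let $y_1,\dots,y_r\le y$ with at least one inequality strict. Suppose that $Z(c)$ is semistable, that $c_j=0$ whenever $y_j<y$, and that*
$$\operatorname{ord}Z_j\le y_j\ \ (1\le j\le r),\qquad \operatorname{ord}B\le y+\omega. \tag{9}$$
*Then*
$$D\sum_{j=1}^r(\tau-y_j)\le b_r\,\omega,\qquad b_r=\frac{2(r-1)^2}{2r-3}.$$

*Proof.* Put $J=\{j:y_j=y\}$ and $\theta=1-1/(2r-2)$. Then $|J|\le r-1$, $\theta r>r-1$ and $b_r=(r-1)/\theta$. Write all matrices in the coordinates of the frame. Define the signed measure
$$\mu=\sum_{j,a,b}\delta_{\alpha_a+\beta_b-y_j}-\sum_{a,a'}\delta_{\alpha_a-\alpha_{a'}}-\sum_{b,b'}\delta_{\beta_b-\beta_{b'}}.$$
Its first moment is $D\sum_j(\tau-y_j)$. We must therefore prove
$$\theta\int z\,d\mu(z)-(r-1)\omega\le0. \tag{10}$$

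*Step 1: a consequence of genericity.* For a set $I$ of triples $(j,a,b)$, consider the map
$$(G,H,c,Z',B)\longmapsto\big((GZ_j'H+c_jB)_{j\le r},\,B\big).$$
Here $G,H$ are invertible, $c$ is supported on $J$, and the entries of $Z'$ indexed by $I$ vanish. There are finitely many pairs $(I,J)$. By generic smoothness, a generic tuple is a regular value of all these maps.

Fix $t\ge0$ and take $I=\{(j,a,b):\alpha_a+\beta_b-y_j>t\}$. Any frame satisfying (9) provides a preimage of our tuple. Surjectivity of the differential there implies that
$$(P,P',\dot c)\longmapsto\big(PZ_j+Z_jP'+\dot c_jB\big)_j\big|_I$$
is onto $\mathbb C^I$, where $\dot c$ is supported on $J$.

By (9), this map involves $P_{aa'}$ only if $\alpha_a-\alpha_{a'}>t$, and $P'_{b'b}$ only if $\beta_b-\beta_{b'}>t$. It involves $\dot c$ only if $t<\omega$. Counting dimensions gives $\mu((t,\infty))\le(r-1)\mathbf 1\{t<\omega\}$. Integration over $t\ge0$ yields
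$$\int z^+\,d\mu(z)\le(r-1)\omega. \tag{11}$$

*Step 2: an optimal frame.* Keep the matrices, $c$, $y_j$ and $y$ fixed. Maximize the left side of (10) over all frames and all $\omega\ge0$ satisfying (9). For fixed bases this is a linear program, bounded above by Lemma 8. It depends on the bases only through finitely many zero patterns, so the overall maximum is attained. It suffices to prove (10) at a maximizer.

Let $Z_j^0$ retain only the entries of $Z_j$ with $\alpha_a+\beta_b=y_j$. Give coordinate $b$ of $\mathbb C^p$ degree $-\beta_b$, and coordinate $a$ of $\mathbb C^n$ degree $\alpha_a$. Then $Z_j^0$ is homogeneous of degree $y_j$. We claim that graded subspaces $V'\subset\mathbb C^p$ and $U'\subset\mathbb C^n$ with $Z_j^0V'\subset U'$ for all $j$ satisfy $p\dim U'\ge n\dim V'$.

Otherwise, make a degree-preserving change of bases, which preserves all orders, so that every $Z_j^0$ vanishes on a coordinate block $R\times L$ of excess $e\ge1$. Increase $\alpha_a$ by $\varepsilon$ for $a\in R$, decrease $\beta_b$ by $\varepsilon$ for $b\notin L$, and increase $\omega$ by $\varepsilon$. The sums $\alpha_a+\beta_b$ increase only on $R\times L$, where the constraints on the $Z_j$ are slack. So (9) persists for small $\varepsilon>0$. The objective increases by $\varepsilon(\theta re-r+1)>0$, a contradiction.

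*Step 3: decomposition of $\mu$.* By the claim, $Z^0$ is a semistable graded representation. Take a Jordan–Hölder filtration. Each factor $S$ is a graded tuple of $n_S\times p_S$ matrices, with $n_S/p_S=n/p$, that is stable with respect to graded subspaces. Homogeneous bases adapted to the filtration partition the weights among the factors. Thus $\mu=\sum_{S,S'}\mu_{S,S'}$, where
$$\mu_{S,S'}=\sum_{j,\ a\in S',\ b\in S}\delta_{\alpha_a+\beta_b-y_j}-\sum_{a\in S',\ a'\in S}\delta_{\alpha_a-\alpha_{a'}}-\sum_{b\in S,\ b'\in S'}\delta_{\beta_b-\beta_{b'}}.$$

Consider the linear map $(P,P')\mapsto(PS_j-S_j'P')_j$, from pairs of maps of degree $z$ to tuples of maps of degrees $z+y_j$. The dimension of its target minus that of its domain is $\mu_{S,S'}(\{z\})$. Its kernel consists of the homomorphisms $S\to S'$ of degree $z$. By Schur's lemma, the kernel has dimension one if $S'$ is isomorphic to $S$ with degrees shifted by $z$, and it is zero otherwise.

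Consequently $\mu_{S,S'}\ge0$ unless $S'$ is a shift of $S$. Moreover $\mu_{S,S}=\mathcal E_S-\delta_0$, where $\mathcal E_S\ge0$. By Lemma 6, the total mass of $\mathcal E_S$ is
$$1+rn_Sp_S-n_S^2-p_S^2\ge r-1.$$

Let $\phi(z)=z^+-\theta z$. Then $\phi(z)\ge(1-\theta)|z|$ and $\phi(t)+\phi(-t)=|t|$. If $S'$ is the shift of $S$ by $t$, then
$$\int\phi\,d(\mu_{S,S'}+\mu_{S',S})=\int\{\phi(z+t)+\phi(z-t)\}\,d\mathcal E_S(z)-|t|\ge2(r-1)(1-\theta)|t|-|t|=0.$$
This includes $S'=S$, with $t=0$. All other pairs also contribute nonnegatively, so $\int\phi\,d\mu\ge0$. Together with (11), this proves (10). ∎

## Appendix C: Proof of Theorem 1(a)

**Lemma 10.** *Under (3), there is a constant $C$ such that, for every $Y$ and $\vartheta$, some $w>0$ satisfies*
$$f(Y)\le C\,\frac{|\Sigma|^{-p/2}|\Psi|^{-n/2}}{w^{(D+\nu)/2}(1+w\|A\|^2)^{1/2}}\exp\Big\{-\frac{\chi+\|Y-M-wA\|^2}{2w}\Big\}.$$

*Proof.* Put $\lambda=(D+\nu)/2$, $R^2=\chi+\|Y-M\|^2$ and $z=R\|A\|$. Let $b=\langle A,Y-M\rangle$, in the inner product of $\|\cdot\|$. Insert (3) in (2). The integral is at most a constant times $e^bR^{-2\lambda}z^\lambda K_\lambda(z)$, interpreted by continuity at $z=0$. The asymptotics of the Bessel function $K_\lambda$ at $0$ and $\infty$ give $z^\lambda K_\lambda(z)\le C(1+z)^{\lambda-1/2}e^{-z}$.

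With $w=R^2/(1+z)$, the integral is therefore at most $Cw^{-\lambda}(1+z)^{-1/2}e^{b-z}$. It remains to note that $w\|A\|^2\le z$ and
$$\frac{\chi+\|Y-M-wA\|^2}{2w}=\frac{1+z}2+\frac{z^2}{2(1+z)}-b\le\frac12+z-b.\qquad∎$$

Given $r$ and a labeling of the observations, put
$$m=r+2,\qquad X_j=Y_{j+1}-Y_1\ \ (1\le j\le r),\qquad B=Y_m-Y_1. \tag{12}$$

**Proposition 11.** *Assume (3), $2\le r\le n$, $\Delta(s)\ge0$, $N\ge r+2$ and $(N-1)\nu>D$. For generic data, if $Z(c)$ is semistable for every labeling and every real $c$, then $\ell$ is coercive.*

Theorem 1(a) follows by taking $r=r_0$ and using (7) and Lemma 7.

*Proof. Step 1: passage to a limit.* Take a sequence of parameters along which $\ell$ is bounded below. We must show that it is relatively compact. Write the spectral decompositions as
$$\Sigma^{-1}=\sum_ae^{2\alpha_a}u_au_a^\top,\qquad\Psi^{-1}=\sum_be^{2\beta_b}v_bv_b^\top,\qquad\sum_a\alpha_a=0.$$
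Choose $w_i$ for $Y_i$ by Lemma 10, and set
$$R_i=Y_i-M-w_iA,\quad x_i=\tfrac12\log w_i,\quad\omega_i=\tfrac12\log(1+w_i\|A\|^2),\quad\eta_i=\frac{\chi+\|R_i\|^2}{2w_i}.$$
Then
$$\sum_{i=1}^N\{(D+\nu)x_i+\omega_i+\eta_i\}\le ND\tau+O(1).$$

Let $T$ be the sum of the absolute values of all $\alpha_a,\beta_b,x_i,\omega_i$. If $T$ stays bounded, so do the $\eta_i$. Then $\Sigma^{\pm1}$, $\Psi^{\pm1}$, $A$ and $M$ stay bounded, as required.

Otherwise pass to a subsequence with $T\to\infty$ and, after relabeling, $w_1\le\dots\le w_N$. We have $\eta_i=O(T)$. Hence $x_i\ge-O(\log T)$ and $\|R_i\|\le e^{x_i+o(T)}$.

Put $c_j=(w_{j+1}-w_1)/(w_m-w_1)$, or $c_j=0$ if $w_m=w_1$. Then $0\le c_j\le w_{j+1}/w_m$, and
$$Z_j=R_{j+1}-(1-c_j)R_1-c_jR_m,\qquad B=R_m-R_1+(w_m-w_1)A.$$
It follows that $\|Z_j\|\le e^{x_{j+1}+o(T)}$ and $\|B\|\le e^{x_m+\omega_m+o(T)}$.

Pass to a further subsequence along which the bases, $c$ and $(\alpha,\beta,x,\omega)/T$ converge. From now on these symbols denote the limits, so $(\alpha,\beta,x,\omega)\ne0$. Both $x_i$ and $\omega_i$ are nonnegative and nondecreasing in $i$, and $\omega_m-\omega_i\le x_m-x_i$ for $i\le m$. The likelihood bound becomes
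$$\sum_{i=1}^N\{(D+\nu)x_i+\omega_i\}\le ND\tau. \tag{13}$$
Before the limit, $\|Z\|^2=\sum_{a,b} e^{2(\alpha_a+\beta_b)}(u_a^\top Zv_b)^2$. The bounds on the norms and on $c_j$ therefore become
$$\operatorname{ord}Z_j\le x_{j+1},\qquad\operatorname{ord}B\le x_m+\omega_m,\qquad c_j=0\ \text{ if }x_{j+1}<x_m. \tag{14}$$
Lemma 8 gives $\tau\le x_m$.

*Step 2: comparison with averages.* Let $\bar x$ and $\bar\omega$ be the averages over $2\le i\le m$. We claim that
$$D(\tau-\bar x)\le\gamma\,\bar\omega\quad\text{for some }0\le\gamma<\frac{r+1}{r+2}. \tag{15}$$
If $x_2=x_m$, take $\gamma=0$. If $x_2<x_m$ and $r=2$, then $n=p$ and $Z_1=X_1$ is invertible by genericity. Lemma 8 applied to this single matrix gives $\tau\le x_2$, so again $\gamma=0$ works.

Now let $x_2<x_m$ and $r\ge3$. Put $\sigma=D(x_m-\tau)\ge0$ and $\xi=\sum_{i=2}^m(x_m-x_i)$. By (14) and Lemma 9, $D\xi\le r\sigma+b_r\omega_m$. Hence
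$$(r+1)D(\tau-\bar x)=D\xi-(r+1)\sigma\le b_r\omega_m-\sigma.$$
Since $b_r<r$ and $D\ge2r$, we also have $\xi\le(\sigma+\omega_m)/2$. Therefore
$$(r+1)\bar\omega\ge(r+1)\omega_m-\xi\ge(r+\tfrac12)\omega_m-\tfrac12\sigma.$$
The last two displays give the inequality in (15) with $\gamma=b_r/(r+\frac12)<1$. The required bound on $\gamma$ follows from
$$(r+1)(2r-3)(2r+1)-4(r-1)^2(r+2)=5r-11>0.$$

*Step 3: conclusion.* Monotonicity in $i$, (13) and (15) give
$$(N-1)\{(D+\nu)\bar x+\bar\omega\}\le ND\bar x+N\gamma\bar\omega.$$
Since $(N-1)\nu>D$ and $\gamma<(N-1)/N$, this forces $\bar x=\bar\omega=0$. Thus $\tau\le x_m=0$, and (13) shows that $\tau$ and all $x_i,\omega_i$ vanish.

By (14), the matrices $X_1,\dots,X_r,B$ have order at most zero. They form a stable tuple by (8), so $\alpha$ and $\beta$ are constant by Lemma 8. As $\sum_a\alpha_a=0$ and $\tau=0$, both vanish. This contradicts $(\alpha,\beta,x,\omega)\neq0$. ∎

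## Appendix D: Proof of Theorem 1(b) and (c)

For (c), take $A=0$, $M=Y_1$, $\Sigma=I$ and $\Psi=t^{-2}I$. As $t\to\infty$, the likelihood is at least a positive constant times $t^{D-(N-1)\nu}$. Both assertions follow.

**Lemma 12.** *Let $\pi$ be continuous and positive. If, for some $M$, $A$ and $w_i>0$, the residuals $Y_i-M-w_iA$ have a real zero block of excess $e\ge2$, then $\ell$ is unbounded above. The same holds with the locations (4).*

*Proof.* Let $\Pi_U$ and $\Pi_V$ be the orthogonal projections on the subspaces of the block. Up to normalization, take
$$\Sigma^{-1}=t^2\Pi_U+(I-\Pi_U),\qquad\Psi^{-1}=\Pi_V+t^{-2}(I-\Pi_V).$$
The determinant factor in (2) equals $t^e$. On $|w-w_i|\le1/t$, the norm $\|Y_i-M-wA\|$ stays bounded as $t\to\infty$. Hence each $f(Y_i)$ is at least a positive constant times $t^{e-1}$. ∎

Positivity of the $w_i$ is no restriction, since adding a constant to all of them only changes $M$. In particular, the lemma applies with $(k,l)=(1,p)$ and $e=p$ whenever the points $Y_i^\top u$ are collinear.

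**The case $N\le N_0-2$.** Suppose first that $N\le r_1$, and fix a line through the origin of $\mathbb R^p$. Requiring all $(Y_i-Y_1)^\top u$ to lie on it imposes $(N-1)(p-1)<n$ linear equations, so a solution $u\ne0$ exists.

By (7), the only other possibility is $N=r_0=r_1+1$. Then $r_1$ is not admissible, so $r_1p-n<p$, that is, $(N-2)p<n$. Some $u\ne0$ therefore makes $N-1$ of the points $Y_i^\top u$ coincide. In both cases the points are collinear.

**The case $N=N_0-1$.** More generally, let $r=N-2\ge1$ be any inadmissible integer, and use the notation (12). If some real $Z(c)$ has a real zero block with $e\ge2$, then Lemma 12 applies with $A=B$ and with $w$ a translate of $(0,c_1,\dots,c_r,1)$.

We obtain an open set of such data from the implicit function theorem. Start from
$$X_j=\begin{pmatrix}0&Q_j\\S_j&0\end{pmatrix},$$
where the upper left block is $k\times l$, and let $B_0$ be the corresponding block of $B$. The equations $(I_k,\ P)(X_j-c_jB)\binom{I_l}{P'}=0$ are solvable for all nearby data if
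$$(P,P',c)\longmapsto(PS_j+Q_jP'-c_jB_0)_{j\le r} \tag{16}$$
is surjective. Surjectivity is the nonvanishing of a minor with real coefficients. It therefore suffices to find complex $S,Q,B_0$ with this property.

Let $i\ge2$ be the first index with $s_i<r$. If $i=2$, take $(k,l)=(1,p)$ and $B_0=(1,0,\dots,0)$. The variables $c_j$ cover $r$ coordinates in (16). The remaining $r(p-1)\le n-1$ coordinates are covered by $P$ for a suitable $S$.

In this construction $u$ is close to the first coordinate vector. We can thus replace $A$ by $\mathbf 1_nu^\top A/(u^\top\mathbf 1_n)$, which proves the last assertion of Section 3.4.

Now let $i\ge3$, so that $s_{i-1}\ge r\ge2$. For tuples $S,Q$ of any sizes, the kernel and cokernel of $(P,P')\mapsto(PS_j+Q_jP')_j$ are identified with $\operatorname{Hom}(S,Q)$ and $\operatorname{Ext}(S,Q)$. Let $(a_t)$ solve the recurrence with $a_0=0$ and $a_1=1$. We use two standard facts about representations of the $r$-Kronecker quiver (Bernstein, Gelfand and Ponomarev, 1973; Kac, 1980).

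- For $t\ge1$, the preprojective representation $\mathcal P_t$ is an $r$-tuple of $a_t\times a_{t-1}$ matrices. It embeds in $\mathcal P_{t+1}$, and $\operatorname{Ext}(\mathcal P_t,\mathcal P_t)=0$ and $\operatorname{Hom}(\mathcal P_{t+1},\mathcal P_t)=0$.
- A tuple without self-extensions is determined up to isomorphism by its size.

Take $Q=\mathcal P_{i-1}$, so that $k=a_{i-1}$ and $p-l=a_{i-2}$. Induction gives
$$(n,p)=s_{i-1}(a_i,a_{i-1})-s_i(a_{i-1},a_{i-2}),\qquad a_{i-1}^2-a_ia_{i-2}=1.$$
Hence $e=s_{i-1}\ge2$. Put $\kappa=s_i+1\le r$. The tuple $S$ must have size $s_{i-1}(a_i,a_{i-1})-\kappa(a_{i-1},a_{i-2})$.

The difference $\dim\operatorname{Hom}(\cdot,Q)-\dim\operatorname{Ext}(\cdot,Q)$ is linear in the size of its argument. Counting dimensions shows that it equals 0 at $\mathcal P_i$ and 1 at $\mathcal P_{i-1}$. Thus $\operatorname{Ext}(\mathcal P_i,Q)=0$. If $\kappa\le0$, the direct sum $S=\mathcal P_i^{\,s_{i-1}}\oplus\mathcal P_{i-1}^{\,|\kappa|}$ already makes (16) surjective.

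If $\kappa\ge1$, put $E=\mathcal P_i/\mathcal P_{i-1}$. Then $\operatorname{Hom}(E,Q)=0$, so $\operatorname{Ext}(E,Q)$ has dimension one. Choose a nonzero functional $(\zeta_1,\dots,\zeta_r)$ on this cokernel and a matrix $B'$ for which the vector $(\zeta_j(B'))_j$ is nonzero.

The group $\mathrm{GL}_r$ acts on tuples by taking linear combinations. It preserves the isomorphism class of $Q$ by the second fact, and it moves $(\zeta_j(B'))_j$ to any nonzero vector. We thus obtain pairs $(E_t,B'_t)$, $t=1,\dots,\kappa$, whose vectors are the first $\kappa$ coordinate vectors of $\mathbb C^r$. Take
$$S=E_1\oplus\dots\oplus E_\kappa\oplus\mathcal P_i^{\,s_{i-1}-\kappa},\qquad B_0=(B_1',\dots,B'_\kappa,0).$$
Then $\operatorname{Ext}(S,Q)\cong\mathbb C^\kappa$, and $(c_jB_0)_j$ maps to $(c_1,\dots,c_\kappa)$. Hence (16) is surjective. ∎

## Appendix E: Proofs of the Remaining Results

**Proof of Theorem 2.** The hypotheses give $s_2<r\le s_3$, so $r<n$ and $s_i\ge r$ for all $i\ge3$. By Lemma 7, for generic data, a real tuple $Z(c)$ that is not semistable has a common left null vector $u$. This vector can be taken real, and the points $Y_i^\top u$ are then collinear. Proposition 11 and Lemma 12 now give the dichotomy.

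Let $\Lambda(u)$ be the $(N-1)\times p$ matrix with rows $u^\top(Y_i-Y_1)$. The absence of collinearity means that $\operatorname{rank}\Lambda(u)\ge2$ for all $u\ne0$, which is an open condition on the data. It can be satisfied exactly when $\mathbb R^{N-1}\otimes\mathbb R^p$ has an $n$-dimensional subspace containing no matrix of rank one.

The quotient by such a subspace defines the required nonsingular bilinear map. Conversely, such a map induces a linear map on the tensor product whose kernel has dimension at least $n$ and contains no matrix of rank one. ∎

**Proof of Corollary 3.** Here $2\le rp-n=N-1-p<r$ and $p<r$, so Theorem 2 applies with target $\mathbb R^{N-1}$. A nonsingular bilinear map $\mathbb R^m\times\mathbb R^p\to\mathbb R^m$ exists if and only if $p\le\varrho(m)$ (Adams, 1962; Adams, Lax and Phillips, 1965). Since $r<r_1$, Theorem 1(b) shows that the probability of existence is less than one. ∎

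**Proof of Theorem 4.** For (a), put $r=r_0$ and pass to the limit as in Proposition 11, obtaining (13). Among the first $q+r+1$ subjects, fix $r+1$ independent linear combinations that annihilate the covariates. Applied to the responses, they give a generic tuple $X_1,\dots,X_r,B$.

Applied to the $w_i$, they give numbers $\tilde w_1,\dots,\tilde w_{r+1}$. Along a subsequence, we label the combinations so that the last number has the largest modulus. Put $c_j=\tilde w_j/\tilde w_{r+1}$, or zero if all vanish. Each $Z_j$ is then a bounded linear combination of $R_1,\dots,R_{q+r+1}$.

Lemmas 7 and 8 give $\tau\le x:=x_{q+r+1}$. By (13), $(N-q-r)(D+\nu)x\le NDx$, so the hypothesis forces $x=0$. Then $\tau$ and all $x_i,\omega_i$ vanish, and stability of $(X_1,\dots,X_r,B)$ gives the same contradiction as before.

For (b), let $r=N-q-1<r_0$. If $r\le0$, the residuals can all be made zero, and Lemma 12 applies. Otherwise, choose an $(r+1)\times N$ matrix $L$ whose kernel is the column space of the design. Apply the construction of Appendix D to the $r+1$ corresponding combinations of the responses. Take $A=B$ and solve $Lw=(c,1)$. The intercept allows $w>0$. On the zero block, the matrices $Y_i-w_iA$ are then linear in the covariates, so Lemma 12 applies.

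The last assertion follows because (3) then holds for every $\nu$. ∎

**Proof of Proposition 5.** Fix $\rho$ and pass to the limit as in Proposition 11. The row covariances are fixed, so $\alpha=0$, and (13) becomes
$$\sum_i\{(n_ip+\nu)x_i+\omega_i\}\le\sum_in_i\sum_b\beta_b.$$
The difference of the first two rows of $Y_i$ contains no skewness term. Among the first $q+p$ subjects, take $p$ independent linear combinations of these differences that annihilate the covariates. They form a generically invertible $p\times p$ matrix whose rows are combinations of rows of the residuals. Hence every $\beta_b\le x:=x_{q+p}$.

The display gives $(N-q-p+1)\nu x\le(q+p-1)\bar np\,x$, so $x=0$. It then forces all $\beta_b,x_i,\omega_i$ to vanish, a contradiction. ∎
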